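\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Deep Gated Networks without Path Counting: A short proof and a sharp form of the information propagation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lakshminarayanan and Singh (2020) gives the mean, and bounds the variance, of the Gram matrix of a randomly initialised deep gated network (DGN) of depth $d$ and width $w$. Its proof sorts quadruples of paths by the way they cross. In this paper, we replace that count by one elementary induction over the layers. We recover the formula for the mean, and we bound the variance, in normalised units, by $d^2[(1+2/w)^{d-1}-1]$ for all depths, widths and gates. The original variance bound follows i) for all gates, with a constant that depends only on the depth, and ii) with a constant independent of the depth, when a fixed fraction of the gates in every layer is off. We do not prove the original bound with one constant for all gates and all depths, because that statement is false. Deep linear networks violate it, and they attain our bound up to an absolute constant.
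\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(x_s,y_s)_{s=1}^n$ be examples in $\R^{d_{in}}\times\R$, and suppose that a network $\hat y_\Theta$ is fitted to them by gradient descent on the squared loss. To first order in the step-size $\alpha_t$, the vector of errors $e_t=(\hat y_{\Theta_t}(x_s)-y_s)_{s\in[n]}$ obeys
\begin{align*}
e_{t+1}=(I-\alpha_tK_t)e_t,\qquad K_t(s,s')=\ip{\nabla_\Theta\hat y_{\Theta_t}(x_s),\nabla_\Theta\hat y_{\Theta_t}(x_{s'})}.
\end{align*}
Here $[n]=\{1,\ldots,n\}$, and the \emph{Gram matrix} $K_t$ is the neural tangent kernel of \citet{ntk} on the dataset. \citet{dgn} used the mean of $K_0$ to explain why depth helps training at first, and its variance to explain why too much depth hurts. This paper is about their theorem on these two moments.

\textbf{Deep Gated Networks (DGNs):} A DGN of depth $d\ge2$ and width $w$ has weight matrices $\Theta(1)\in\R^{d_{in}\times w}$, $\Theta(2),\ldots,\Theta(d-1)\in\R^{w\times w}$ and $\Theta(d)\in\R^{w\times1}$. Each example $s$ also comes with gating vectors $G_s(1),\ldots,G_s(d-1)\in[0,1]^w$, and the output is computed as in Table~\ref{tb:dgn}. The gates are \emph{frozen}, i.e., they are constants when we differentiate in $\Theta$. We work at $t=0$ and omit the time index from the weights and gates.

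\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|}\hline
Input & $z_s(0)=x_s$\\\hline
Hidden layer $l\in[d-1]$ & $z_s(l)=G_s(l)\odot\big(\Theta(l)^\top z_s(l-1)\big)$\\\hline
Output & $\hat y(x_s)=\Theta(d)^\top z_s(d-1)$\\\hline
\end{tabular}
\caption{The forward pass of a DGN. The symbol $\odot$ denotes the entrywise product.}
\label{tb:dgn}
\end{table}

The \emph{overlap} of examples $s,s'$ is their joint activity, summed over the paths that leave one input node:
\begin{align}\label{eq:lambda}
\lambda_0(s,s')\stackrel{def}{=}\sum_{p\in[w]^{d-1}}\ \prod_{l=1}^{d-1}G_s(l,p(l))\,G_{s'}(l,p(l))=\prod_{l=1}^{d-1}\ip{G_s(l),G_{s'}(l)}.
\end{align}

\textbf{The Original Theorem:} Let the weights be independent, uniform on $\{-\sigma,+\sigma\}$, and independent of the gates. Let $x\in\R^{d_{in}\times n}$ be the data matrix. For $4d<w^2$, Theorem~2.2 of \citet{dgn} asserts that
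\begin{align}
\E[K_0]&=d\sigma^{2(d-1)}\,(x^\top x\odot\lambda_0),\label{eq:mean}\\
\Var[K_0(s,s')]&\le C\,d_{in}^2\,\sigma^{4(d-1)}\max\{d^2w^{2(d-2)+1},\,d^3w^{2(d-2)}\}.\label{eq:original}
\end{align}
We have written $C$ for the constant in their $O(\cdot)$. As in their proof, all moments are taken over the weights, conditionally on the gates. Since the left side of \eqref{eq:original} scales with the inputs, a bound on the inputs is implicit, and we take it to be $|x_s(i)|\le1$.

\textbf{Simplification I (Independent Factors):} The contribution of layer $l$ to $K_0(s,s')$ is a forward inner product times a backward inner product. The first involves only the layers before $l$ and the second only the layers after $l$, so they are independent. Both are instances of the same process, which we call a \emph{gated chain}.

\textbf{Simplification II (One Induction):} Our bound on the quantity $1+\Var$ gains a factor $1+2/w$ at each step of a normalised gated chain, and such bounds multiply over independent factors. Subadditivity of the standard deviation then handles the sum over $l$, so no covariance between layers has to be computed. For unit inputs and $\sigma^2=1/w$, the outcome is
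\begin{align}\label{eq:normalised}
\Var[K_0(s,s')]\le d^2\big[(1+2/w)^{d-1}-1\big].
\end{align}

\textbf{A Correction (Dependence on Depth):} Whether \eqref{eq:original} is true depends on what $C$ may depend on.

$1.$ It holds for all gates with $C$ depending only on $d$ (Corollary~\ref{cor:original}).

$2.$ If at most a fraction $\mu<1$ of the gates in each layer is on, it holds with $C$ depending only on $\mu$ (Corollary~\ref{cor:original}).

$3.$ It is \emph{false} for general gates with an absolute constant $C$, which is the reading suggested by the original discussion of depth. When all gates are on, $C$ must be at least $\min\{d,w\}/96$. The correct uniform statement is \eqref{eq:normalised}, which is sharp up to an absolute constant (Theorem~\ref{th:lower}).

\textbf{Organisation:} Section~\ref{sec:dip} states the results and applies them to the standard gating schemes. Section~\ref{sec:related} credits the ideas that we use. All proofs are in the appendix, and they rely on no result from the papers cited. Appendix~\ref{sec:proofs} is the complete proof of the main theorem, and Appendix~\ref{sec:dln} is needed only for the lower bound.

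\section{Deep Information Propagation with Frozen Gates}\label{sec:dip}
We begin by splitting $K_0$ into layers. We then bound the moments of a gated chain, and deduce the theorem on deep information propagation (DIP).

\textbf{Backward vectors:} Put $b_s(d)=1$, and $b_s(l)=G_s(l)\odot\big(\Theta(l+1)\,b_s(l+1)\big)$ for $l=d-1,\ldots,1$. This is the recursion of Table~\ref{tb:dgn}, run from the output node. The following is the usual back-propagation identity.

\begin{lemma}[Forward vs Backward Decomposition]\label{lm:split}
We have $K_0(s,s')=\sum_{l=1}^dK^{(l)}$, where
\begin{align*}
K^{(l)}\stackrel{def}{=}\ip{z_s(l-1),z_{s'}(l-1)}\;\ip{b_s(l),b_{s'}(l)}.
\end{align*}
\end{lemma}

\textbf{Gated chains:} Fix a real number $m>0$. Let $W_1,W_2,\ldots$ be matrices of compatible sizes, with $w$ rows each, all of whose entries are independent and uniform on $\{\pm m^{-1/2}\}$. A \emph{gated chain} is a sequence
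\begin{align*}
u_k=g_k\odot(W_ku_{k-1}),\qquad k\ge1,
\end{align*}
where $u_0$ is a fixed unit vector, and the $g_k\in[0,1]^w$ are fixed vectors with $\norm{g_k}^2\le m$. All norms are Euclidean.

\begin{lemma}[Gated Chain]\label{lm:chain}
Let $(u_k)$ and $(u'_k)$ be gated chains with gates $(g_k)$ and $(g'_k)$, driven by the same matrices. For every $k\ge0$,
\begin{align*}
\text{(i)}\quad\E\ip{u_k,u'_k}=\ip{u_0,u'_0}\prod_{j=1}^k\frac{\ip{g_j,g'_j}}{m}\in[-1,1],\qquad
\text{(ii)}\quad1+\Var\ip{u_k,u'_k}\le\Big(1+\frac2m\Big)^k.
\end{align*}
\end{lemma}

Our two assumptions are those of \citet{dgn}.

\begin{assumption}\label{as:one}
The initial weights are independent and uniform on $\{-\sigma,+\sigma\}$.
\end{assumption}

\begin{assumption}\label{as:two}
The collection of gates is independent of the initial weights.
\end{assumption}

\begin{theorem}[DIP in DGN]\label{th:main}
Under Assumptions~\ref{as:one} and~\ref{as:two}, the identity \eqref{eq:mean} holds. Further, let $m>0$ satisfy $\norm{G_s(l)}^2,\norm{G_{s'}(l)}^2\le m$ for all $l$; the choice $m=w$ is always allowed. Then
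\begin{align}\label{eq:main}
\Var[K_0(s,s')]\le d^2\,\norm{x_s}^2\norm{x_{s'}}^2\,(m\sigma^2)^{2(d-1)}\left[\Big(1+\frac2m\Big)^{d-1}-1\right].
\end{align}
\end{theorem}

The theorem needs no relation between $d$ and $w$. Adding the hypothesis $4d<w^2$ gives the original form of the bound.

\begin{corollary}[Original Variance Bound]\label{cor:original}
Suppose also that $4d<w^2$ and that the inputs lie in $[-1,1]^{d_{in}}$. Let $\mu\in(0,1]$ be such that $m=\mu w$ is allowed in Theorem~\ref{th:main}. Then \eqref{eq:original} holds with
\begin{align*}
C=2d\mu^{d-1}e^{2d/w}\le2d\mu^{d-1}e^{\sqrt d}.
\end{align*}
For $\mu=1$, which covers all gates, the right side depends only on $d$. For each $\mu<1$, it is bounded uniformly in $d$.
\end{corollary}

\textbf{Choice of $\sigma$:} For gates in $\{0,1\}$, the number $m$ bounds how many gates are on in a layer, and $\sigma^2=1/m$ is the matching normalisation. For unit inputs and $d\le m$, the bound \eqref{eq:main} is then $O(d^3/m)$. The diagonal of $\E[K_0]$ equals $d$ when exactly $m$ gates per layer are on. Measured against this, each entry fluctuates by $O(\sqrt{d/m})$.

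\textbf{Fixed Random Gating and GaLU Networks:} Suppose that the gates are independent Bernoulli variables with mean $\gamma<1$, and put $\mu=(1+\gamma)/2$. By Hoeffding's inequality and a union bound, $m=\mu w$ is allowed for a given pair $s,s'$, except with probability at most $2de^{-(1-\gamma)^2w/2}$. In a gated linear unit (GaLU) network, the gates come from a separate ReLU network. If the weights of that network are independent and symmetric, the same estimate holds with $\gamma=1/2$. Indeed, given an input and the earlier layers, the gates of a layer are independent, and each is on with probability at most $1/2$. Outside the exceptional event, both schemes therefore satisfy \eqref{eq:original} with a constant independent of $d$ and $w$.

\textbf{Deep Linear Networks (DLN):} Here every gate equals $1$. These networks show that the dependence on depth in Theorem~\ref{th:main} cannot be improved.

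\begin{theorem}[Sharpness]\label{th:lower}
Consider a DLN under Assumption~\ref{as:one}, with $n=d_{in}=1$, $x_1=1$ and $\sigma^2=1/w$. If $d\ge3$ and $4d<w^2$, then
\begin{align*}
\text{(i)}\quad\Var[K_0]\ge\frac{d^3}{96\,w},\qquad
\text{(ii)}\quad\Var[K_0]\ge\frac{d^2}{13000}\left[\Big(1+\frac2w\Big)^{d-1}-1\right].
\end{align*}
\end{theorem}

\textbf{Why must the constant depend on depth?} For this network, the right side of \eqref{eq:original} is $C\max\{d^2/w,d^3/w^2\}$. Part (i) thus forces $C\ge\min\{d,w\}/96$. This tends to infinity along every sequence with $d\to\infty$ and $4d<w^2$, for instance along $d=w$.

\textbf{What does the path count miss?} The first item labelled Fact~7 in the appendix of \citet{dgn} discards pairs of base paths that have no weight in common. However, two paths that share only a hidden \emph{node} can also exchange their tails at that node, and the resulting terms contribute to the variance. In a middle layer, a fraction $1/w$ of the pairs share a node, while only a fraction $1/w^2$ share a weight. The qualitative conclusion of that paper survives: at a fixed width, depth drives $K_0$ away from its mean.

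\section{Related Work}\label{sec:related}
\citet{sss} introduced GaLU networks. \citet{dgn} obtain \eqref{eq:mean} from the orthogonality of paths. For \eqref{eq:original}, they expand the second moment over four paths, work through eight cases of crossings, and sum over the remaining cases. In comparison, we need only the variance of a product of two random sign sums, and one induction. The infinite-width form of their result is Theorem~5.1 of \citet{npk}, and the product structure in \eqref{eq:lambda} is pointed out by \citet{dlgn}. We know of no other method that has been used to prove the finite-width statement for arbitrary frozen gates, and of no earlier correction to \eqref{eq:original}.

\citet{hnntk} showed, by summing over paths, that the normalised second moment of a diagonal entry of the ReLU tangent kernel is exponential in $d/w$. \citet{hnprod} study products of random matrices with Bernoulli masks, and \citet{dudln} prove concentration for Gaussian deep linear networks. The role of the ratio $d/w$ is therefore known from these works. Theorem~\ref{th:lower} is an elementary counterpart for sign weights.

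The closest work in method is that of \citet{sk}. They start from the decomposition in Lemma~\ref{lm:split} and follow forward and backward norms through a Gaussian ReLU network. They compute cross moments between layers and correlations between the two passes, and their bound for off-diagonal entries loses a constant factor in the second moment. Our setting is easier because the gates are decoupled. We need neither computation for the upper bound, and we treat all entries alike.

Lemma~\ref{lm:chain} adapts two ideas from sketching to gated layers. The one-row variance calculation goes back to \citet{ams}, and the induction is in the spirit of the composition lemma for second moments of \citet[Lemma~15 of the arXiv version]{ahle}. In Appendix~\ref{sec:dln}, the link between a layer's gradient and the squared output, and the factor $3$ for fourth moments, parallel the forward-backward duality of \citet{lgw}.

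\section{Conclusion}
We treated the Gram matrix of a DGN with frozen gates one layer at a time, and obtained the following:

(i) a short proof of the formula for $\E[K_0]$, together with an explicit variance bound for all depths, widths and gates;

(ii) the original variance bound, for all gates at each fixed depth, and uniformly in depth when a fixed fraction of the gates is off;

(iii) a counterexample to the original bound with an absolute constant, which also shows that its replacement is sharp whenever $d\ge3$ and $4d<w^2$.

\begin{thebibliography}{99}

\bibitem[Ahle et~al.(2020)]{ahle}
T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~Woodruff and A.~Zandieh.
Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020. arXiv:1909.01410.

\bibitem[Alon et~al.(1999)]{ams}
N.~Alon, Y.~Matias and M.~Szegedy.
The space complexity of approximating the frequency moments. \emph{Journal of Computer and System Sciences}, 58:137--147, 1999.

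\bibitem[Du and Hu(2019)]{dudln}
S.~S. Du and W.~Hu.
Width provably matters in optimization for deep linear neural networks. arXiv:1901.08572, 2019.

\bibitem[Fiat et~al.(2019)]{sss}
J.~Fiat, E.~Malach and S.~Shalev-Shwartz.
Decoupling gating from linearity. arXiv:1906.05032, 2019.

\bibitem[Hanin and Nica(2018)]{hnprod}
B.~Hanin and M.~Nica.
Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994, 2018.

\bibitem[Hanin and Nica(2019)]{hnntk}
B.~Hanin and M.~Nica.
Finite depth and width corrections to the neural tangent kernel. arXiv:1909.05989, 2019.

\bibitem[Jacot et~al.(2018)]{ntk}
A.~Jacot, F.~Gabriel and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Lakshminarayanan and Singh(2020a)]{dgn}
C.~Lakshminarayanan and A.~V. Singh.
Deep gated networks: A framework to understand training and generalisation in deep learning. arXiv:2002.03996, 2020.

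\bibitem[Lakshminarayanan and Singh(2020b)]{npk}
C.~Lakshminarayanan and A.~V. Singh.
Neural path features and neural path kernel: Understanding the role of gates in deep learning. In \emph{NeurIPS}, 2020. arXiv:2006.10529.

\bibitem[Lakshminarayanan and Singh(2021)]{dlgn}
C.~Lakshminarayanan and A.~V. Singh.
Disentangling deep neural networks with rectified linear units using duality. arXiv:2110.03403, 2021.

\bibitem[Littwin et~al.(2020)]{lgw}
E.~Littwin, T.~Galanti and L.~Wolf.
On random kernels of residual architectures. arXiv:2001.10460, 2020.

\bibitem[Seleznova and Kutyniok(2022)]{sk}
M.~Seleznova and G.~Kutyniok.
Neural tangent kernel beyond the infinite-width limit: Effects of depth and initialization. In \emph{ICML}, 2022. arXiv:2202.00553.

\end{thebibliography}

\newpage
\appendix
\begin{center}
\large Appendix
\end{center}

\section{Gated Chains and the Main Theorem}\label{sec:proofs}

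\textbf{Statement and Proof of Lemma~\ref{lm:split}.} \emph{$K_0(s,s')=\sum_{l=1}^d\ip{z_s(l-1),z_{s'}(l-1)}\ip{b_s(l),b_{s'}(l)}$.}

\begin{proof}
Cutting the matrix product that defines the output at layer $l$ gives
\begin{align}\label{eq:cut}
\hat y(x_s)=z_s(l-1)^\top\,\Theta(l)\,b_s(l).
\end{align}
Neither vector involves $\Theta(l)$, so the gradient with respect to $\Theta(l)$ is $z_s(l-1)b_s(l)^\top$. The entrywise inner product of these gradients for $s$ and $s'$ is $K^{(l)}$.
\end{proof}

\noindent\textbf{Statement and Proof of Lemma~\ref{lm:chain}.} \emph{Write $X_k=\ip{u_k,u'_k}$, $c_k=\ip{g_k,g'_k}/m$ and $q=1+2/m$. Then (i) $\E X_k=c_1\cdots c_kX_0\in[-1,1]$, and (ii) $1+\Var X_k\le q^k$.}

\begin{proof}
For fixed vectors $u,u'$ and a vector $\xi$ of independent uniform signs,
\begin{align}\label{eq:row}
\ip{\xi,u}\ip{\xi,u'}=\ip{u,u'}+\sum_{i<j}\big(u(i)u'(j)+u(j)u'(i)\big)\,\xi(i)\xi(j).
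\end{align}
The products $\xi(i)\xi(j)$ with $i<j$ are centred and orthonormal. So \eqref{eq:row} has mean $\ip{u,u'}$ and, by $(a+b)^2\le2a^2+2b^2$, variance at most $2\norm u^2\norm{u'}^2$.

The rows $\xi_1,\ldots,\xi_w$ of $\sqrt m\,W_k$ are independent sign vectors, and
\begin{align*}
X_k=\frac1m\sum_{r=1}^wg_k(r)g'_k(r)\,\ip{\xi_r,u_{k-1}}\ip{\xi_r,u'_{k-1}}.
\end{align*}
Since $\sum_rg_k(r)^2g'_k(r)^2\le m$, it follows that
\begin{align*}
\E[X_k\mid W_1,\ldots,W_{k-1}]=c_kX_{k-1},\qquad
\Var[X_k\mid W_1,\ldots,W_{k-1}]\le\frac2m\norm{u_{k-1}}^2\norm{u'_{k-1}}^2.
\end{align*}
By Cauchy--Schwarz, $0\le c_k\le1$ and $|X_0|\le1$. This proves (i).

We prove (ii) by induction on $k$, for all pairs of chains at once. The case $k=0$ is trivial. Pairing the chain $(u_k)$ with itself, (i) and the induction hypothesis give
\begin{align*}
\E\norm{u_{k-1}}^4\le1+\Var\big[\norm{u_{k-1}}^2\big]\le q^{k-1},
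\end{align*}
and likewise for $u'_{k-1}$. The law of total variance and Cauchy--Schwarz now give
\[
1+\Var X_k\le1+\Var X_{k-1}+\frac2m\,\E\big[\norm{u_{k-1}}^2\norm{u'_{k-1}}^2\big]\le q^{k-1}+\frac2m\,q^{k-1}=q^k.\qedhere
\]
\end{proof}

\noindent\textbf{Statement and Proof of Theorem~\ref{th:main}.} \emph{Under Assumptions~\ref{as:one} and~\ref{as:two}, both \eqref{eq:mean} and \eqref{eq:main} hold.}

\begin{proof}
By Assumption~\ref{as:two}, fixing the gates does not change the law of the weights. The entry $K_0(s,s')$ is then bilinear in the two inputs and homogeneous of degree $2(d-1)$ in the weights. We may thus assume that $\norm{x_s}=\norm{x_{s'}}=1$ and $\sigma^2=1/m$.

Write $K^{(l)}=FB$, with $F=\ip{z_s(l-1),z_{s'}(l-1)}$ and $B=\ip{b_s(l),b_{s'}(l)}$. The factor $F$ comes from gated chains of length $l-1$, driven by $\Theta(1)^\top,\ldots,\Theta(l-1)^\top$. The factor $B$ comes from gated chains of length $d-l$, driven by $\Theta(d),\ldots,\Theta(l+1)$. Hence $F$ and $B$ are independent, and together they use each layer of gates once. By Lemma~\ref{lm:chain} and \eqref{eq:lambda},
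\begin{align*}
\E K^{(l)}&=\E F\,\E B=m^{-(d-1)}\ip{x_s,x_{s'}}\lambda_0(s,s'),\\
\Var K^{(l)}&=\Var F\,\Var B+(\E B)^2\Var F+(\E F)^2\Var B\\
&\le(1+\Var F)(1+\Var B)-1\;\le\;(1+2/m)^{d-1}-1.
\end{align*}
Adding the $d$ means gives \eqref{eq:mean}. The standard deviation of a sum is at most the sum of the standard deviations, which gives \eqref{eq:main}.
\end{proof}

\noindent\textbf{Statement and Proof of Corollary~\ref{cor:original}.} \emph{If $m=\mu w$ is allowed, the inputs lie in $[-1,1]^{d_{in}}$ and $4d<w^2$, then \eqref{eq:original} holds with $C=2d\mu^{d-1}e^{2d/w}\le2d\mu^{d-1}e^{\sqrt d}$.}

\begin{proof}
The mean value theorem and the inequality $m^2+2m\le\mu w^2e^{2/w}$ give
\begin{align*}
m^{2(d-1)}\big[(1+2/m)^{d-1}-1\big]\le2m(d-1)(m^2+2m)^{d-2}\le2d\mu^{d-1}e^{2d/w}\,w^{2(d-2)+1}.
\end{align*}
Substitute this and $\norm{x_s}^2\norm{x_{s'}}^2\le d_{in}^2$ into \eqref{eq:main}. Finally, $4d<w^2$ means $2d/w<\sqrt d$.
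\end{proof}

\section{Deep Linear Networks}\label{sec:dln}

\textbf{Statement and Proof of Theorem~\ref{th:lower}.} \emph{Let all gates be $1$, and let $n=d_{in}=x_1=1$, $\sigma^2=1/w$, $d\ge3$ and $4d<w^2$. Put $R=(1+2/w)^{d-1}$. Then (i) $\Var[K_0]\ge d^3/(96w)$, and (ii) $\Var[K_0]\ge d^2(R-1)/13000$.}

\begin{proof}
The hypotheses imply $w\ge4$. We drop the index $s$, so that $K^{(l)}=\norm{z(l-1)}^2\norm{b(l)}^2$. The two factors are independent and have mean $1$. For $u=u'$, the expansion \eqref{eq:row} gives
\begin{align}\label{eq:four}
\Var\big[\ip{\xi,u}^2\big]=2\Big(\norm u^4-\sum_iu(i)^4\Big),\qquad\E\ip{\xi,u}^4\le3\norm u^4.
\end{align}

\textbf{Step 1 (Growth along a chain).} For $0\le k\le d-1$, let $a_k=\E\norm{z(k)}^4$ and $h_k=\E\sum_iz(k,i)^4$, so that $h_k\le a_k$. For $k\ge1$, applying \eqref{eq:four} to each row of $\Theta(k)^\top$ gives
\begin{align*}
a_k=a_{k-1}+\frac2w(a_{k-1}-h_{k-1})\ge a_{k-1},\qquad h_k\le\frac3w\,a_{k-1}\le\frac3w\,a_k.
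\end{align*}
Hence $a_k\ge\rho\,a_{k-1}$ for $k\ge2$, where $\rho=1+2/w-6/w^2\ge1+1/(2w)$. Since $a_0=a_1=1$,
\begin{align}\label{eq:growth}
a_k\ge\rho^{k-1},\qquad0\le k\le d-1.
\end{align}

\textbf{Step 2 (Every covariance is a variance).} Let $\E_l$ denote the average over $\Theta(l)$ alone. By \eqref{eq:cut}, $\E_l[\hat y^2]=\sigma^2K^{(l)}$. These averages commute, so we may define
\begin{align*}
T_{jl}=\E_jK^{(l)}=\E_lK^{(j)},\qquad j,l\in[d].
\end{align*}
Now $K^{(j)}$ does not involve $\Theta(j)$, and $T_{jl}$ does not involve $\Theta(l)$. Averaging over these two layers in turn gives $\E[K^{(j)}K^{(l)}]=\E[K^{(j)}T_{jl}]=\E[T_{jl}^2]$. Since $K^{(j)}$, $K^{(l)}$ and $T_{jl}$ all have mean $1$,
\begin{align}\label{eq:sumvar}
\Var[K_0]=\sum_{j,l=1}^d\Var T_{jl}.
\end{align}

\textbf{Step 3 (Proof of (i)).} Take $k=\lfloor d/2\rfloor+1$, so that $k-1\ge d/3$ and $d-k\ge d/4$. For $j,l>k$,
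\begin{align*}
\E[T_{jl}\mid\Theta(1),\ldots,\Theta(k)]=\E[K^{(l)}\mid\Theta(1),\ldots,\Theta(k)]=\norm{z(k)}^2.
\end{align*}
Taking a conditional expectation does not increase the variance. By \eqref{eq:growth}, we get $\Var T_{jl}\ge a_k-1\ge(k-1)/(2w)$. Keeping only these $(d-k)^2$ terms of \eqref{eq:sumvar} gives
\begin{align*}
\Var[K_0]\ge\frac{d^2}{16}\cdot\frac{d}{6w}=\frac{d^3}{96w}.
\end{align*}

\textbf{Step 4 (Proof of (ii)).} Let $j\ne l$, and fix all layers except $\Theta(j)$. The entries $L_i$ of $z(l-1)b(l)^\top$ are then linear forms in $\Theta(j)$, and $K^{(l)}=\sum_iL_i^2$. By Cauchy--Schwarz and \eqref{eq:four}, $\E_j[L_i^2L_{i'}^2]\le3\,\E_j[L_i^2]\,\E_j[L_{i'}^2]$. Summing over $i,i'$ gives $\E_j[(K^{(l)})^2]\le3T_{jl}^2$. This inequality is trivial for $j=l$. Since $b(l)$ has the law of $z(d-l)$, \eqref{eq:growth} yields
\begin{align*}
3\,\E[T_{jl}^2]\ge\E[(K^{(l)})^2]=a_{l-1}a_{d-l}\ge\rho^{d-3}.
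\end{align*}
Next, $1+2/w\le3/2$, $1+2/w\le\rho\,(1+6/w^2)$ and $6d/w^2<3/2$. Therefore $R\le\frac94e^{3/2}\rho^{d-3}\le11\rho^{d-3}$, and \eqref{eq:sumvar} gives
\begin{align*}
\Var[K_0]\ge d^2\,(R/33-1).
\end{align*}
If $R\ge66$, this is at least $d^2R/66$, which proves (ii). If $R<66$, then $R-1\le2dR/w\le132\,d/w$, and part (i) gives $\Var[K_0]\ge d^2(R-1)/12672$.
\end{proof}

\end{document}
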